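\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\HH{\mathbb{H}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\ve{\varepsilon}
\def\vol{\operatorname{vol}}

\begin{document}

\title{\bf Sharp Embedding Error for Hyperbolic Latent Space Models with Misspecified Curvature and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperbolic latent space models for networks require a choice of curvature and of dimension. Li, Xu and Zhu showed that a wrong curvature forces an embedding error, provided that both spaces are two-dimensional and the two embeddings are related by a holomorphic map. They left higher dimensions open. We remove both restrictions, and we determine the least mean squared error up to constant factors, simultaneously in the two curvatures, the working dimension, and the radius of the ball over which the positions are spread. The answer is asymmetric. If the working space is too curved, extra dimensions do not change the order of the error. If it is too flat, the error falls as a power of the dimension, with an exponent that depends on the curvature ratio, until it reaches an explicit floor. As a consequence, maximum likelihood in any working dimension $D$ at least the true one estimates the curvature of an $n$-node network with squared error $O_p(D\log n/n)$. The earlier rate was $O_p(n^{-1/2})$, in dimension two and under the holomorphic assumption.
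\end{abstract}

\section{Introduction}

Relational data in the social and biological sciences are commonly recorded as networks. In the latent distance model of \citet{hoff}, every node has an unobserved position in a metric space, and nearby nodes are more likely to be linked. Hyperbolic space is a popular choice for this purpose, since its exponential volume growth accommodates hierarchies and heavy-tailed degrees \citep{kri,nk}.

To fit such a model one must specify a curvature and a dimension. \citet{chami} found that training the curvature improves prediction. In the statistics literature, \citet{sa} proved consistency of maximum likelihood when the geometry is known, and \citet{lub} and \citet{wm} estimated the curvature from distances between cliques.

The work closest to ours is \citet{lxz}, who treat the curvature $-K$ as a model parameter. Their Theorem 4.1 states that using $K'$ in place of $K$ gives a mean squared distance error of order at least $(K-K')^2$. From it they obtain the rate $|\hat K-K|^2=O_p(n^{-1/2})$ for maximum likelihood. Both results are two-dimensional, and both assume that the true and fitted positions are related by a holomorphic self-map of the Poincar\'e disk. The authors pose the extension to higher dimensions, and the interplay between curvature and dimension, as open problems. Their experiments suggest that this interplay is subtle, as the fitted $K$ decreases when the working dimension grows. We address these problems in three steps.

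First, from the finite-sample perspective, we prove a lower bound of order $(K-K')^2$ for every true dimension $d\ge2$ and every embedding. Its constant does not depend on the working dimension $D$.

Second, from the geometric perspective, we find the exact order of the error when the positions fill a ball whose radius is $R$ in units of $1/\sqrt K$. This is our main result. For example, if $d=2$ and $K'\ge K/64$, the least error has order
\[
(K-K')^2\quad\text{for }K'\ge K,\qquad
(K-K')^2\Big(D^{-1-4\sqrt{K'/K}}+Re^{-R}\Big)\quad\text{for }K'\le K .
\]
Dimension can therefore stand in for curvature, but only in one direction and only up to a point.

Last, from the estimation perspective, we obtain faster consistency rates for maximum likelihood. They hold in all dimensions, and the rate for the curvature does not require the dimension to be correctly specified.

Section 2 describes the model and the embedding problem. Section 3 states the results and compares them with earlier work, and Section 4 lists some remaining questions. All proofs are in the Supplementary Materials that follow.

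\section{The Hyperbolic Model and Its Embedding Error}

\subsection{Preliminaries on Hyperbolic Geometry}

\subsubsection{Hyperboloid Model}
Let $\Lambda=\operatorname{diag}(1,\dots,1,-1)$ and $\HH_d=\{z\in\RR^{d+1}:z^T\Lambda z=-1,\ z_{d+1}>0\}$. In every dimension we write $\rho(p,q)=\operatorname{acosh}(-p^T\Lambda q)$. The space $\HH_d^{-K}$ of curvature $-K$ is $\HH_d$ with the metric $\rho/\sqrt K$. Radii and volumes always refer to $\rho$, and we put $m=d-1$. A closed ball $B_R$ of radius $R\ge1$ has volume of order $e^{mR}$.

Suppose $p,q$ are at distances $r,r'$ from a point $o$ and subtend the angle $\theta$ there. Let $\bar o$ be the midpoint of $p$ and $q$. The law of cosines and the identity $\bar o=(p+q)/\{2\cosh(\rho(p,q)/2)\}$ give
\begin{equation}\label{eq:cos}
\cosh\rho(p,q)\ge\cosh(r+r')\sin^2\frac\theta2,\qquad
\cosh\rho(o,\bar o)=\frac{\cosh r+\cosh r'}{2\cosh(\rho(p,q)/2)} .
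\end{equation}

\subsubsection{Half-Space Model}
We can also represent $\HH_d$ as $\RR^m\times(0,\infty)$, with volume element $h^{-m-1}dx\,dh$. For $p=(x,h)$ and $q=(x',h')$, put
\[
y=x-x',\qquad \ell=\max\{|y|,h,h'\},\qquad N=|y|^2+h^2+h'^2,
\]
and define
\[
M(s,h,h')=\tfrac12\Big\{\sqrt{s^2+(h+h')^2}+\sqrt{s^2+(h-h')^2}\Big\}.
\]
Writing $M$ for $M(|y|,h,h')$ and $\rho$ for $\rho(p,q)$, we have
\begin{equation}\label{eq:half}
\cosh\rho=\frac{N}{2hh'},\qquad
hh'e^{\rho}=M^2=\frac{N+\sqrt{N^2-4h^2h'^2}}2,\qquad
\ell\le M\le\sqrt3\,\ell .
\end{equation}

\subsection{Model Setup}

We use the model of \citet{lxz}. Nodes $1,\dots,n$ have fixed positions $z_i\in\HH_d$, $d\ge2$, which form the rows of $Z$. For $i<j$, the entries of the adjacency matrix are independent, with
\[
A_{ij}\sim\text{Bernoulli}(P_{ij}),\qquad P_{ij}=\sigma(\Theta_{ij}),\qquad \Theta_{ij}=\rho(z_i,z_j)/\sqrt K,
\]
where $\sigma$ is a known decreasing link. A working model has curvature $-K'$, dimension $D\ge2$, positions $z_i'\in\HH_D$ and distances $\Theta'_{ij}=\rho(z_i',z_j')/\sqrt{K'}$. Its least embedding error is
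\[
\cE_n(K',D)=\inf_{z_1',\dots,z_n'\in\HH_D}\frac1{n^2}\|\Theta-\Theta'\|_F^2 .
\]
For a distribution $\mu$ of positions, the corresponding quantity is
\[
\cE_\mu(K',D)=\inf_f\iint\Big\{\frac{\rho(p,q)}{\sqrt K}-\frac{\rho(f(p),f(q))}{\sqrt{K'}}\Big\}^2d\mu(p)\,d\mu(q),
\]
where $f$ ranges over all measurable maps into $\HH_D$. Throughout, $t=\sqrt{K'/K}$.

\section{Theoretical Analysis}

We first study the embedding error and then apply it to maximum likelihood. Each result uses some of the following assumptions.

\renewcommand{\theenumi}{\Roman{enumi}}
\begin{enumerate}
\item $K$ and $K'$ lie in $[C_1^{-1},C_1]$.
\item For some $r_0,\theta_0>0$, there is a ball of radius $2r_0$ inside which every ball of radius $\eta_0$ contains at least $\theta_0n$ of the positions. Here $\eta_0=\eta_0(d,C_1,r_0)\in(0,r_0)$ is the constant fixed in Section \ref{s:cross}.
\item For some $R\ge1$, the distribution $\mu$ has a density between $C_2^{-1}$ and $C_2$ with respect to the uniform distribution on $B_R\subset\HH_d$.
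\item All $\Theta_{ij}\le C_3$, and $\sigma:[0,C_3]\to[0,1]$ is continuously differentiable with $\sigma'<0$.
\end{enumerate}

A condition such as Assumption II is needed, because points on one geodesic embed without error at every curvature. It holds almost surely for large $n$ if the positions are sampled independently from any distribution whose support has an interior point. It takes the place of the positive lower bound on all pairwise distances in \citet{lxz}, which in a bounded region can hold only for bounded $n$. Assumption III covers the uniform distribution on a disk used in their simulations. Assumption IV allows $\sigma(0)=1$, as for their link $2/(1+e^x)$.

\subsection{Embedding Error under Misspecified Curvature and Dimension}

\begin{theorem}[Lower bound in all dimensions]\label{thm:finite}
Under Assumptions I and II, there is $c=c(d,C_1,r_0)>0$ such that for all $n$ and $D$,
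\[
\cE_n(K',D)\ge c\,\theta_0^2\,(K-K')^2 .
\]
\end{theorem}

For bounded distances and $D\ge d$, the choice $z_i'=z_i$ shows that the order $(K-K')^2$ is attained. The role of the dimension becomes visible when the constants are also required to be uniform in the radius. Define
\[
\cI=\int_0^Re^{-(d-1)(R-s)}\big(e^{-4ts}-e^{-4s}\big)^2\,ds
\]
and
\[
\Psi=\begin{cases}
1,& D<d,\\[2pt]
(K-K')^2,& D\ge d,\ K'\ge K,\\[2pt]
(K-K')^2\Big\{D^{-1-4t/(d-1)}+Re^{-(d-1)R}\Big\}+\cI,& D\ge d,\ K'<K .
\end{cases}
\]

\begin{theorem}[Sharp embedding error]\label{thm:main}
Under Assumptions I and III, there are constants $0<c<C$, depending only on $d$, $C_1$ and $C_2$, such that for all $K$, $K'$, $D$ and $R$,
\[
c\,\Psi\le\cE_\mu(K',D)\le C\,\Psi .
\]
If $z_1,\dots,z_n\in B_R$ and their empirical distribution converges weakly to $\mu$, then $\liminf_n\cE_n(K',D)$ and $\limsup_n\cE_n(K',D)$ satisfy the same bounds.
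\end{theorem}

When $K'>K$, no number of extra dimensions improves on $D=d$ by more than a constant factor. When $K'<K$, extra dimensions reduce the error until it meets a floor. For fixed $t<1$ and $R\to\infty$, evaluating $\cI$ shows that the floor is
\[
\inf_D\cE_\mu(K',D)\asymp
\begin{cases}
Re^{-(d-1)R},& t\ge(d-1)/8,\\
e^{-8tR},& t<(d-1)/8 .
\end{cases}
\]
Thus, in a large ball and a high working dimension, underestimating $K$ is far cheaper than overestimating it. This matches the direction of the effect reported in Sections 5.5 and 6 of \citet{lxz}.

\begin{remark}
The three terms for $K'<K$ have different origins. The matrix $\cosh(\sqrt{K'}\Theta')$ has rank at most $D+1$, which gives the term in $D$. It also has only one positive eigenvalue, whatever $D$ is, and this gives the other two. The term $Re^{-(d-1)R}$ comes from a node surrounded by nodes near the boundary, with one equal contribution from each depth. The term $\cI$ comes from the decaying exponential in $2\cosh t\rho=e^{t\rho}+e^{-t\rho}$.
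\end{remark}

\begin{remark}
By the Schwarz--Pick lemma, the holomorphic assumption of \citet{lxz} forces all fitted distances to err in the same direction, each by at least a fixed fraction. The error of such an embedding is then at least of order $R^2(K-K')^2$ under Assumption III. Theorem \ref{thm:main} shows that the optimum is $O((K-K')^2)$. For large $R$ that assumption therefore excludes all nearly optimal embeddings.
\end{remark}

\begin{remark}
That a flatter space of higher dimension can imitate a more curved one up to a \emph{bounded} additive error is known. \citet{bs} construct such embeddings from snowflake embeddings of the boundary \citep{assouad}, and \citet{mp14,mp19} give equivariant ones in infinite dimension for every $t<1$. Worst-case distortion of maps between balls in different geometries is studied by \citet{klo} and \citet{shchur}. These results do not give the rates in Theorem \ref{thm:main}.

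Our upper bound takes from this literature the idea of extending a snowflake map of the boundary. It also uses the Fourier representation of $|y|^{2t}$ \citep{sch}, and, like \citet{bm}, reduces dimension in the horizontal half-space coordinate. For finite-dimensional approximations of Euclidean snowflakes, see \citet{kah}, \citet{tal}, \citet{gk} and \citet{nr}. Our lower bounds quantify the eigenvalue condition on which the tests of \citet{lub} are based. The weights in Lemma \ref{lem:cross} play a role similar to the equilibrium stresses of \citet{pr}.
\end{remark}

\subsection{Consistency Results}

Fix a working dimension $D\ge d$, which may depend on $n$. Let $(\hat K,\hat Z)$ maximize the likelihood over $K'\in[C_1^{-1},C_1]$ and $z_1',\dots,z_n'\in\HH_D$ with all $\Theta'_{ij}\le C_3$. Write $\hat\Theta$ and $\hat P$ for the fitted matrices.

\begin{theorem}[Consistency with an over-specified dimension]\label{thm:mle}
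Under Assumptions I, II and IV, with probability at least $1-1/n$,
\[
\frac1{n^2}\|\hat P-P\|_F^2+\frac1{n^2}\|\hat\Theta-\Theta\|_F^2+|\hat K-K|^2\le C\,\frac{D\log n}{n},
\]
where $C$ depends only on $d,C_1,C_3,r_0,\theta_0$ and $\sigma$. Suppose also that $D=d$, and choose coordinates with $z_1=(0,\dots,0,1)^T$. Then on the same event, for all sufficiently large $n$,
\[
\inf_{Q:\,Q\Lambda Q^T=\Lambda}\frac1n\|\hat ZQ-Z\|_F^2\le C\,\frac{\log n}n .
\]
\end{theorem}

\begin{remark}
Theorems 4.2 and 4.3 of \citet{lxz} give the rate $n^{-1/2}$ for these four errors, with $d=D=2$ and the holomorphic assumption in the case of $\hat K$ and $\hat Z$. By Theorem \ref{thm:mle}, any upper bound $D=o(n/\log n)$ on the dimension suffices to estimate the curvature consistently.
\end{remark}

\section{Discussion}

We have determined the order of the error caused by embedding hyperbolic positions at a wrong curvature, in every working dimension and with no regularity condition on the embedding. Several questions remain. Our constants come partly from compactness arguments and are not explicit. Theorem \ref{thm:main} lets $n\to\infty$ for each $R$, and the answer may change if $n$ is small compared with the volume of the ball. Finally, we do not claim that the rate for $\hat K$ in Theorem \ref{thm:mle} is optimal, since it is deduced from the error of the whole distance matrix.

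\appendix
\section*{Supplementary Materials}

Put $t_0=1/C_1$ and $\tau=|1-t|$, so that $t\in[t_0,1/t_0]$ and $\tau\asymp|K-K'|$. For a map $f$ into $\HH_D$, let
\[
\ve(p,q)=\rho(f(p),f(q))-t\rho(p,q),\qquad S=\iint\ve^2\,d\mu\,d\mu .
\]
Then $\cE_\mu=\inf_fS/K'$. In Sections \ref{s:pair}--\ref{s:upper} we take $\mu$ to be uniform on $B_R$, which changes $S$ by a factor of at most $C_2^2$. In those sections the constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $C_1$. In Section \ref{s:cross} they may also depend on $r_0$.

\section{Proof of Theorem \ref{thm:finite}}\label{s:cross}

For a symmetric kernel $k$ and finite signed measures $\alpha,\beta$, write $k[\alpha,\beta]=\iint k\,d\alpha\,d\beta$.

\begin{lemma}\label{lem:sig}
Let $k'(p,q)=w(p)w(q)\cosh\rho(f(p),f(q))$, where $w$ is bounded and $f$ has bounded range in $\HH_D$. Then $k'$ has rank at most $D+1$. Suppose that a kernel $k$ has $k[\beta,\beta]\asymp1$, $|k[\alpha,\alpha]|+|k[\alpha,\beta]|\lesssim1$ and
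\[
\Sigma:=k[\alpha,\alpha]-k[\alpha,\beta]^2/k[\beta,\beta]>0 .
\]
Then one of $k[\alpha,\alpha]$, $k[\alpha,\beta]$, $k[\beta,\beta]$ changes by at least $c\Sigma$ when $k$ is replaced by $k'$.
\end{lemma}

\begin{proof}
We have $k'[\alpha,\beta]=-(\int wf\,d\alpha)^T\Lambda(\int wf\,d\beta)$, which gives the rank. Since $-\Lambda$ has one positive eigenvalue, the analogue of $\Sigma$ for $k'$ is nonpositive whenever $k'[\beta,\beta]>0$. Finally, $\Sigma\lesssim1$, and $\Sigma$ is a Lipschitz function of the three numbers in a neighborhood of fixed size.
\end{proof}

An \emph{$(r,\eta)$-cross at $o$} consists of $2d$ points $p_{\pm1},\dots,p_{\pm d}$ such that, for some orthonormal frame $e_1,\dots,e_d$ at $o$, we have $|\rho(o,p_{\pm i})-r|\le\eta$ and the unit direction from $o$ to $p_{\pm i}$ is within $\eta$ of $\pm e_i$. The cross is \emph{exact} if $\eta=0$.

\begin{lemma}\label{lem:cross}
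Given $r_0>0$, there are $\eta\in(0,r_0/2]$ and $c>0$ such that the following hold for every $r\ge r_0$, every $(r,\eta)$-cross and every map $f$ into $\HH_D$.
\begin{itemize}
\item[(a)] If $t\ge1$, then $\sum_{i\ne j}\ve(p_i,p_j)^2\ge c\tau^2$.
\item[(b)] If $t\le1$, then $\sum_{i\ne j}\ve(p_i,p_j)^2+\sum_i\ve(o,p_i)^2\ge c\tau^2$.
\item[(c)] If $D<d$, then $\sum_{i\ne j}\ve(p_i,p_j)^2\ge c$.
\end{itemize}
\end{lemma}

\begin{proof}
To obtain uniformity in $r$, we add the points at infinity. Place $o$ at $(0,\dots,0,1)^T$ with the standard frame. Describe $p$ by $X=e^{-\rho(o,p)}$ and its direction $u$, and put $\tilde p=Xp=\frac12((1-X^2)u,\,1+X^2)$. Define
\[
k_t(p,p')=(XX')^t\cosh(t\rho(p,p'))=\tfrac12(Y_+^t+Y_-^t),
\]
where $Y_\pm=XX'e^{\pm\rho(p,p')}$ are the roots of $Y^2+2(\tilde p^T\Lambda\tilde p')Y+(XX')^2$. Both $k_t$ and $\partial_tk_t$ extend continuously to $X,X'\in[0,1]$. In these coordinates the exact crosses with $r\in[r_0,\infty]$ form a compact set, and every $(r,\eta)$-cross is within $O(\eta)$ of it.

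For an exact cross, $\rho(p_1,p_2)=2s$ with $2\sinh^2s=\sinh^2r$. Let
\[
F(t,r)=8e^{-2tr}\sinh^2(tr)\Big\{1-\frac{2\sinh^2(ts)}{\sinh^2(tr)}\Big\}.
\]
The factor in braces vanishes at $t=1$. It has a positive $t$-derivative, because $s<r$ and $x\coth x$ is increasing. At $r=\infty$ it equals $1-2^{1-t}$. Hence $F(t,r)/(t-1)>0$ for all $r\in[r_0,\infty]$, including in the limit $t=1$.

Write $\delta_i$ for the unit mass at $p_i$. In cases (a) and (b), respectively, take
\begin{align*}
\alpha&=\delta_1+\delta_{-1}-\delta_2-\delta_{-2},&\beta&=\delta_1+\delta_{-1}+\delta_2+\delta_{-2},\\
\alpha&=\delta_1+\delta_{-1}+\delta_2+\delta_{-2}-2(1+e^{-2r})\delta_o,&\beta&=\delta_o .
\end{align*}
In both cases $\int\tilde p\,d\alpha=0$ and $k_t[\beta,\beta]\asymp1$. The quantity $\Sigma=\Sigma(t)$ of Lemma \ref{lem:sig} is, respectively,
\begin{align*}
e^{-2tr}\{4+4\cosh2tr-8\cosh2ts\}&=F(t,r),\\
e^{-2tr}\{4+4\cosh2tr+8\cosh2ts-16\cosh^2tr\}&=-F(t,r).
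\end{align*}

For a nearby configuration, replace the weight vector of $\alpha$ by its orthogonal projection onto $\{\alpha:\int\tilde p\,d\alpha=0\}$, using the $2d$ points in case (a) and also $o$ in case (b). The vectors $\tilde p_i$ span $\RR^{d+1}$, so the projection is continuous in the configuration. Now $k_1[\alpha,\cdot]=0$, so $\Sigma(1)=0$, and
\[
\frac{\Sigma(t)}{t-1}=\int_0^1\Sigma'(1+v(t-1))\,dv
\]
is jointly continuous in $t$ and the configuration. By compactness, $\Sigma(t)\ge c\tau$ in the relevant range of $t$ once $\eta$ is small. Apply Lemma \ref{lem:sig} with $w=X^t$. If all the errors $|\ve|$ involved are at most $1$, then $|k'-k_t|\le e|\ve|$ entrywise, since $XX'e^{\rho}\le1$. Otherwise the claim is trivial. This proves (a) and (b).

For (c), consider the matrix $(k_t(p_i,p_j))$ of an exact cross. The $d$ vectors $\delta_i-\delta_{-i}$ are eigenvectors with eigenvalue $-2e^{-2tr}\sinh^2(tr)$, and the constant vector is an eigenvector with eigenvalue at least $1/2$. The $(d+1)$th singular value is thus bounded below, and it stays so for small $\eta$. Since $k'$ has rank at most $d$, some entry of $k'-k_t$ is bounded away from zero.
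\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take the center of the ball in Assumption II and an exact cross of radius $r_0$ there. Choose $\eta_0$ so small that the balls of radius $\eta_0$ around these $2d+1$ points are disjoint, and that any choice of one point from each gives an $(r_0,\eta)$-cross at the first. For later use, we also require that the points chosen near $p_{-1},p_1,\dots,p_d$ have a determinant bounded away from zero.

Draw one node uniformly and independently from each ball, and apply Lemma \ref{lem:cross}(a) or (b) to $z_i\mapsto z_i'$. Any given pair of nodes is drawn with probability at most $(\theta_0n)^{-2}$. Taking expectations gives $c\tau^2\le(\theta_0n)^{-2}K'\|\Theta-\Theta'\|_F^2$.
\end{proof}

\section{Estimates for a Random Pair}\label{s:pair}

For $t<1$, let $\gamma(s)=e^{-4ts}\min\{1,\tau(1+s)\}$. This function changes by a bounded factor on unit intervals, and for $s\ge1/2$ we have $\gamma(s)\asymp e^{-4ts}-e^{-4s}\ge4\tau se^{-4s}$. Therefore
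\begin{equation}\label{eq:I}
\cI\asymp\int_0^Re^{-m(R-s)}\gamma(s)^2ds\gtrsim\tau^2R^2e^{-8R}.
\end{equation}
Since $v^t-v\le v^t\min\{1,\tau\log(1/v)\}$ for $0<v<1$, we also have
\begin{equation}\label{eq:v}
v^t-v+\tau v\lesssim\gamma(\rho/2)\qquad\text{if }v\asymp e^{-2\rho}\text{ and }v<1 .
\end{equation}

\begin{lemma}\label{lem:pair}
Center $B_R$ at $(0,1)$ in the half-space, and let $p,q$ be independent and uniform on $B_R$. Put $\xi=\max\{h,h'\}/\ell$. Let $b=2$ if $m=1$ and $b=4$ if $m\ge2$.
\begin{itemize}
\item[(a)] The density of $y$ is $O((1+|y|)^{-2m})$, and $\PP(|\log\ell|>s)\lesssim e^{-ms/2}$.
\item[(b)] If $t<1$, then $\EE\,\gamma(\rho/2)^2\lesssim\cI$.
\item[(c)] If $t<1$, then $\tau^2\,\EE\,\xi^{2b}\lesssim\tau^2Re^{-mR}+\cI$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The ball is $\{|x|^2+h^2+1\le2h\cosh R\}$. Put $T=1+|x|^2$ and $u=h/T$. The density of $(x,u)$ is at most
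\begin{equation}\label{eq:dens}
C\,T^{-m}\cdot e^{-mR}u^{-m-1}\mathbf 1\{u\ge e^{-R}/2\}.
\end{equation}
So $x$ has density $O(T^{-m})$, and convolution gives the bound for $y$. It follows that $\PP(|\log|y||>s)\lesssim e^{-ms}$. Since $|x|^2\le2he^R$ on the ball,
\[
\PP(h>e^s)\lesssim e^{-mR}\int_{e^s}^\infty(he^R)^{m/2}h^{-m-1}dh\lesssim e^{-ms/2}.
\]

(b) Let $r,r'$ be the distances to the center. By \eqref{eq:cos}, $\rho\le2s$ forces $\theta\lesssim e^{s-(r+r')/2}$. Hence $\PP(\rho\le2s)\lesssim e^{ms}(\EE e^{-mr/2})^2\lesssim e^{-m(R-s)}$. Sum over unit intervals of $\rho/2\in[0,R]$ and use \eqref{eq:I}.

(c) Give $x$ and $x'$ the finite measure $(1+|x|^2)^{-m}dx$ each. We claim that $\{T/|y|\ge v\}$ has product measure $O(v^{-m})$. On the part where $|y|\ge\sqrt T/2$ we have $\sqrt T\ge v/2$, which has measure $O(v^{-m})$. On the other part, $x'$ has density $O(T^{-m})$ and lies in a ball of radius $T/v$ around $x$. This proves the claim. By \eqref{eq:dens} and symmetry, for $0\le s\le R$,
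\[
\PP(\xi\ge e^{-s})\lesssim e^{-mR}\int_{e^{-R}/2}^\infty\min\{1,(ue^s)^m\}\frac{du}{u^{m+1}}\lesssim(1+R-s)e^{-m(R-s)}.
\]
Thus $\EE\xi^{2b}\lesssim e^{-2bR}+\int_0^R(1+R-s)e^{-m(R-s)-2bs}ds$. This is $O(Re^{-mR})$ for $m\le7$ and $O(R^2e^{-8R})$ for $m\ge8$. Now use \eqref{eq:I}.
\end{proof}

\section{Lower Bounds in Theorem \ref{thm:main}}\label{s:lower}

Fix a measurable $f$ with $S<\infty$. Note that $\iint_{B_R^2}\ve^2\,d\vol\,d\vol\asymp e^{2mR}S$.

\subsection{Averaging over Crosses}

Use Lemma \ref{lem:cross} with $r_0=1/4$, and fix a smooth orthonormal frame on $\HH_d$. Let $O$ be the center of $B_R$. For $o\in B_{R-1/2}$, put $r(o)=R-\rho(O,o)-\eta$, and let $V_i(o)\subset B_R$ be the set of allowed positions of $p_i$ in an $(r(o),\eta)$-cross at $o$. Its volume has order $e^{mr(o)}$.

For $o=O$ these sets have $\mu$-measure of order one. Averaging parts (a) and (c) of the lemma over them gives $S\gtrsim\tau^2$ for $t\ge1$, and $S\gtrsim1$ for $D<d$.

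For the rest of this section let $t<1$. Average part (b) over $\prod_iV_i(o)$, multiply by $e^{mr(o)}$ and integrate over $o$. As $\int e^{mr(o)}d\vol(o)\asymp Re^{mR}$, we get
\[
\tau^2Re^{mR}\lesssim\sum_i\int\!\!\int_{V_i(o)}\ve(o,p)^2+\sum_{i\ne j}\int e^{-mr(o)}\iint_{V_i(o)\times V_j(o)}\ve(p,q)^2,
\]
where all integrals are with respect to volume. If $(p,q)\in V_i(o)\times V_j(o)$ with $i\ne j$, the angle at $o$ is at least $1$. By \eqref{eq:cos}, $o$ is then within a bounded distance of the midpoint of $p$ and $q$. So for given $(p,q)$ the possible $o$ have bounded volume, and the right side is $O(e^{2mR}S)$. Hence
\begin{equation}\label{eq:L1}
S\gtrsim\tau^2Re^{-mR}.
\end{equation}
For bounded $R$ this already gives $S\gtrsim\Psi$, so we may assume that $R$ exceeds a large constant.

\subsection{From Distance Errors to Kernel Errors}

The remaining bounds concern the kernel $\cosh\rho(f(p),f(q))$, in which a few large distance errors are amplified exponentially. We therefore truncate $f$, separately at each scale.

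Center $B_R$ at $(0,e^R/2)$ in the half-space. By \eqref{eq:half}, it contains $[0,5L]^m\times[1,4]$ for some power of two $L\asymp e^R$. On this slab, volume is comparable to Lebesgue measure, which we use for averages. For each power of two $\lambda\in[1,L]$, tile $[0,L]^m\times[1,4]$ by boxes $\cP$ whose base is a cube of side $\lambda$ and whose height range is $[1,4]$. Let $\cP_1,\cP_2$ be the translates of $\cP$ by $2\lambda$ and $4\lambda$ along the first axis. Points in different members of $\{\cP,\cP_1,\cP_2\}$ have $|y|\asymp\lambda$ and $\rho=2\log\lambda+O(1)$.

Let $a_\cP$ be the sum of the averages of $\ve^2$ over $\cP\times\cP_1$, $\cP\times\cP_2$ and $\cP_1\times\cP_2$. Choose $q_1\in\cP_1$ and $q_2\in\cP_2$ such that
\[
\Delta(p)=|\ve(p,q_1)|+|\ve(p,q_2)|+|\ve(q_1,q_2)|
\]
has mean square $O(a_\cP)$ on $\cP$. Let $o'$ be the midpoint of $f(q_1)$ and $f(q_2)$. By \eqref{eq:cos},
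\[
\rho(f(p),o')\le T_\lambda/2+\Delta(p)\quad(p\in\cP),\qquad T_\lambda=2t\log\lambda+C .
\]
Take $C$ so large that also $t\rho\le T_\lambda$ on $\cP\times\cP$. Let $\bar f(p)$ be the point nearest to $f(p)$ in the ball of radius $T_\lambda/2$ around $o'$. Then $\rho(f(p),\bar f(p))\le\Delta(p)$. Write $\rho'$ and $\bar\rho$ for the distances between images under $f$ and $\bar f$.

The function $G_\lambda(s)=e^{-T_\lambda}\cosh(\min\{s,T_\lambda\})$ is $1$-Lipschitz on $[0,\infty)$, and $\bar\rho\le T_\lambda$. So on $\cP\times\cP$,
\begin{equation}\label{eq:trunc}
e^{-T_\lambda}|\cosh\bar\rho-\cosh t\rho|\le\Delta(p)+\Delta(q)+|G_\lambda(\rho')-G_\lambda(t\rho)| .
\end{equation}
Moreover $\sum_\lambda|G_\lambda'(s)|\le\sum_{\lambda:T_\lambda\ge s}e^{s-T_\lambda}\lesssim1$, so that $\sum_\lambda|G_\lambda(\rho')-G_\lambda(t\rho)|^2\lesssim\ve^2$.

Apply a translation and a dilation, which are isometries, to bring $\cP$ to the form $[-\frac12,\frac12]^m\times[\delta,4\delta]$ with $\delta=1/\lambda$. In these coordinates put
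\[
k=2(hh')^t\cosh t\rho,\qquad\bar k=2(hh')^t\cosh\bar\rho,
\]
and let $e_\cP^2$ be the average of $(\bar k-k)^2$ over $\cP\times\cP$. We have $(hh')^t\asymp e^{-T_\lambda}$. Each pair of points contributes to $a_\cP$ for only $O(1)$ boxes over all scales, since its horizontal separation determines $\lambda$ up to a constant factor. Squaring \eqref{eq:trunc}, integrating and summing therefore gives
\begin{equation}\label{eq:sum}
\sum_\lambda\sum_\cP\lambda^{2m}e_\cP^2\lesssim e^{2mR}S .
\end{equation}

We will use the following form of $k$. Let $v=1/(1+e^{2\rho})=(hh')^2/(M^2N)$. By \eqref{eq:half},
\begin{equation}\label{eq:k}
k=N^t\{v^t+(1-v)^t\}=N^t\{1+v^t-v+O(\tau v)\}.
\end{equation}

\subsection{The Term $\cI$}

If $t>m/7$, then $8t-m>m/7$ and \eqref{eq:I} gives $\cI\lesssim\tau^2e^{-mR}\lesssim S$. Suppose now that $t\le m/7$. We show that $e_\cP\gtrsim\gamma(\log\lambda)$ whenever $\lambda$ exceeds a constant.

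Put $u=h/\delta$, $u'=h'/\delta$ and $\bar v=v/\delta^4$. Then $\bar v\asymp\ell^{-4}\gtrsim1$, $N\bar v=(uu')^2/M^2$, and
\[
v^t-v=(\delta^{4t}-\delta^4)\bar v^t+\delta^4(\bar v^t-\bar v).
\]
Substituting in \eqref{eq:k},
\begin{equation}\label{eq:exp}
k=N^t+(\delta^{4t}-\delta^4)(uu')^{2t}M^{-2t}+O\big(\tau\delta^4\ell^{2t-4}(1+|\log\ell|)\big).
\end{equation}
Let $\beta$ be the uniform probability measure on $\cP$, and let
\[
d\alpha=\operatorname{sign}(x_1)\,\vartheta(u)\,dx\,du,\qquad\vartheta=\tfrac12\mathbf 1_{[2,4]}-\mathbf 1_{[1,2]} .
\]
Then $k[\beta,\beta]\asymp1$, and $k[\alpha,\beta]=0$ by the reflection $x_1\mapsto-x_1$. We estimate $k[\alpha,\alpha]$ using \eqref{eq:exp}.

Since $\int\vartheta=0$, functions that do not depend on $h$, or do not depend on $h'$, contribute nothing. The mixed derivative of $N^t$ in $h^2$ and $h'^2$ is $-t\tau N^{t-2}$, and $\ell\asymp\max\{|y|,\delta\}$ on the box. So $N^t$ can be absorbed into the remainder of \eqref{eq:exp}.

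The average of that remainder is $o(\delta^{4t}-\delta^4)$ as $\delta\to0$, uniformly in $t$. Indeed, for $m\ge4$ it is $O(\tau\delta^4)$, while $\delta^{4t}-\delta^4\ge4\tau\delta^4\log(1/\delta)$. For $m\le3$ it is $O(\delta^{\min\{4,m+2t\}}\log^2\delta)$, while $t\le m/7$ gives $\delta^{4t}-\delta^4\asymp\delta^{4t}$ and $\min\{4,m+2t\}-4t\ge5/7$.

For the middle term, $M^{-2t}\le|y|^{-2t}\le1+|y|^{-2m/7}$ and $M\to|y|$. By dominated convergence, its integral against $\alpha\otimes\alpha$, divided by $\delta^{4t}-\delta^4$, tends uniformly in $t$ to
\[
2\Big(\int\vartheta(u)u^{2t}du\Big)^2\iint_{x_1,x_1'>0}\big(|x-x'|^{-2t}-|x-x^*|^{-2t}\big)\,dx\,dx' .
\]
Here $x,x'$ range over the base of $\cP$, and $x^*$ is the reflection of $x'$. The limit is positive and continuous in $t$, hence bounded below.

Thus $k[\alpha,\alpha]\gtrsim\gamma(\log\lambda)$ for $\lambda\ge\lambda_0$, a constant. Since $\alpha$ has a bounded density with respect to $\beta$, Lemma \ref{lem:sig} gives $e_\cP\gtrsim\gamma(\log\lambda)$. There are $(L/\lambda)^m$ boxes of side $\lambda$, so \eqref{eq:sum} yields
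\[
S\gtrsim\sum_{\lambda_0\le\lambda\le L}e^{-mR}\lambda^m\gamma(\log\lambda)^2 .
\]
The range $s\le\log\lambda_0$ contributes $O(\tau^2e^{-mR})$ to \eqref{eq:I}. Together with \eqref{eq:L1}, this proves $S\gtrsim\cI$.

\subsection{The Dimension Term}

Let $t<1$ be arbitrary again, and take the single box with $\lambda=L$. It has $\mu$-measure of order one, and $e_\cP^2\lesssim S$ by \eqref{eq:sum}. By \eqref{eq:k}, \eqref{eq:v} and Lemma \ref{lem:pair}(b), the mean square of $k-N^t$ is $O(\cI)=O(S)$. In Hilbert--Schmidt norm on $L^2(\beta)$, with $\beta$ uniform on $\cP$, we conclude that
\begin{equation}\label{eq:HS}
\|\bar k-N^t\|_{\rm HS}^2\lesssim S .
\end{equation}

Let $U=\lceil(2D+3)^{1/m}\rceil$. If $U>L$, then $D^{-1}\lesssim e^{-mR}$ and \eqref{eq:L1} suffices. Suppose $U\le L$. Let $\mathcal V$ consist of the mean-zero functions in the span of $\prod_{i=1}^m\sin(\pi j_i(x_i+\frac12))$, $1\le j_i\le U$, on the base of $\cP$. Then $\dim\mathcal V\ge2D+2$. Extended by zero to $\RR^m$, every $F\in\mathcal V$ satisfies $\|\nabla F\|_2\lesssim U\|F\|_2$.

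Use $N^t=\frac{t}{\Gamma(1-t)}\int_0^\infty(1-e^{-sN})s^{-1-t}ds$, where $t/\Gamma(1-t)\asymp\tau$. For $F\in\mathcal V$ with Fourier transform $\hat F$, this gives
\[
-N^t[F\beta,F\beta]\asymp\tau\int_0^\infty\Big(\int e^{-sh^2}d\beta\Big)^2\int e^{-|\omega|^2/(4s)}|\hat F(\omega)|^2d\omega\,\frac{ds}{s^{1+t+m/2}} .
\]
Keep only $U^2\le s\le2U^2$. There $sh^2\le32$, and at least half of the mass of $|\hat F|^2$ lies in $|\omega|\lesssim U$. So the right side is at least $c\tau U^{-m-2t}\|F\|_2^2$.

Since $\bar k$ has rank at most $D+1$, it annihilates $D+1$ orthonormal functions in $\mathcal V$. By \eqref{eq:HS},
\[
S\gtrsim(D+1)\tau^2U^{-2m-4t}\asymp\tau^2D^{-1-4t/m}.
\]
This completes the proof that $\cE_\mu\gtrsim\Psi$.

\section{Upper Bounds in Theorem \ref{thm:main}}\label{s:upper}

Center $B_R$ at $(0,1)$. All our embeddings have the form $f(x,h)=(\Phi(x,h),h^t)$, with $\Phi$ continuous and taking values in $\RR^{D-1}$. Write $\Phi-\Phi'$ for $\Phi(p)-\Phi(q)$. By \eqref{eq:half},
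\begin{equation}\label{eq:eps}
\ve=2\log\{M(|\Phi-\Phi'|,h^t,h'^t)/M^t\}.
\end{equation}
We use two elementary facts:
\begin{equation}\label{eq:M}
\Big|\log\frac{M(s,h,h')}{M(s',h,h')}\Big|\le\Big|\log\frac s{s'}\Big|,\qquad
M(\ell^{t-1}|y|,h^t,h'^t)=M^te^{O(\tau)} .
\end{equation}
The first follows from the definition of $M$. For the second, homogeneity reduces to $\ell=1$. Both sides are then of order one, $M$ is Lipschitz, and $|s^t-s|\lesssim\tau$ for $0\le s\le\sqrt3$.

For $D\ge d$, the choice $\Phi=x$ gives $|\ve|\lesssim\tau(1+|\log\ell|)$, so $S\lesssim\tau^2$ by Lemma \ref{lem:pair}(a). For $D<d$, the choice $\Phi=x_1$ adds at most $2\log(|y|/|y_1|)$ to this bound. As $y$ is rotation invariant, $S\lesssim1$. It remains to treat $t<1$ with $D$ larger than a constant.

\subsection{An Infinite-Dimensional Approximation}

Let $d\nu=c_t|\omega|^{-m-2t}d\omega$ on $\RR^m$, with $c_t$ chosen so that $\int(2-2\cos\omega^Ty)\,d\nu=|y|^{2t}$. Put $V=\int_{|\omega|\le1}\omega_1^2d\nu$. Direct integration gives $V\asymp c_t/\tau$. Taking $y$ to be the first coordinate vector gives $V\lesssim1$ and $1=V+O(c_t)$. Hence
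\begin{equation}\label{eq:nu}
c_t\asymp\tau,\qquad\int_{|\omega|\le W}\omega_1^2\,d\nu=W^{2\tau}e^{O(\tau)}\quad(W>0).
\end{equation}
Fix a smooth, radial, nonincreasing function $\chi$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. Let $\kappa=1/\{2(m+2t-2)\}$ if $m\ge2$, and $\kappa=1/2$ if $m=1$. In both cases $2m\kappa=1+O(\tau)$.

\begin{lemma}\label{lem:a}
There is a real, smooth, radial function $a$ on $\RR^m$, whose support and derivatives of each order are bounded uniformly in $t$, such that $a(\omega)=1-\kappa|\omega|^2$ near $0$ and $\int(1-a^2)\,d\nu=1$.
\end{lemma}

\begin{proof}
Let $a_0(\omega)=(1-\kappa|\omega|^2)\chi(\omega/u_0)$, with $u_0\le1/2$ so small that $0\le a_0\le1$. By \eqref{eq:nu}, the region $|\omega|\le u_0$ contributes at least $1-C\tau\log(1/u_0)$ to $\int(1-a_0^2)d\nu$. The region $|\omega|\ge2u_0$ contributes at least $c\tau u_0^{-2t_0}$. Here $c$ and $C$ do not depend on $u_0$. For a small constant $u_0$, the integral therefore lies in $[1,1+O(\tau)]$.

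Now add to $a_0$ a multiple $s$ of a fixed smooth radial bump supported in $2\le|\omega|\le3$. This lowers the integral by an amount of order $s^2\tau$, so a bounded $s$ makes it equal to $1$.
\end{proof}

Define
\[
g(\omega)=\big|a(h\omega)e^{i\omega^Tx}-a(h'\omega)e^{i\omega^Tx'}\big|^2
=\{a(h\omega)-a(h'\omega)\}^2+2a(h\omega)a(h'\omega)(1-\cos\omega^Ty).
\]
Our target value for $|\Phi-\Phi'|^2$ is $\int g\,d\nu$. Recall $\xi$ and $b$ from Lemma \ref{lem:pair}.

\begin{lemma}\label{lem:far}
If $\xi\le1/2$, then $\int g\,d\nu+h^{2t}+h'^{2t}=N^t\{1+O(\tau\xi^b)\}$.
\end{lemma}

\begin{proof}
By homogeneity, assume $\ell=|y|=1$. Let $\phi$ be the radial Schwartz function with Fourier transform $a(h\omega)a(h'\omega)$. Since $\int\{1-a(h\omega)^2\}d\nu=h^{2t}$, the left side equals
\[
2\int\{1-a(h\omega)a(h'\omega)\cos\omega^Ty\}\,d\nu=\int|y+z|^{2t}\phi(z)\,dz .
\]
The function $\phi$ has integral one, vanishing odd moments, second moment matrix $2\kappa(h^2+h'^2)I$, and $\int|z|^4|\phi|\lesssim\xi^4$.

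The difference $|y+z|^{2t}-|y+z|^2$ is $O(\tau)$ in $C^4$ on $|z|\le1/2$, and is $O(\tau(1+|z|^3))$ everywhere. So $|y+z|^{2t}$ differs from its cubic Taylor polynomial by $O(\tau|z|^4)$ for all $z$. Its Laplacian at $z=0$ is $2t(m+2t-2)$. The integral is therefore
\[
1+2t\kappa(m+2t-2)(h^2+h'^2)+O(\tau\xi^4).
\]
The coefficient of $h^2+h'^2$ is $t$ for $m\ge2$ and $t+O(\tau)$ for $m=1$. Finally, $N^t=1+t(h^2+h'^2)+O(\tau\xi^4)$.
\end{proof}

With $\zeta^2=|y|^2+(h-h')^2$, we also have for all $\omega$
\begin{equation}\label{eq:g}
|g(\omega)-(\omega^Ty)^2|\lesssim\zeta^2\ell^2|\omega|^4,\qquad g(\omega)\lesssim\zeta^2/\ell^2 .
\end{equation}
The first bound follows from $|\nabla a(\omega)|\lesssim|\omega|$. The second is trivial if $\zeta\ge\ell/2$. Otherwise $h,h'\ge\ell/2$, so $g$ vanishes unless $|\omega|\lesssim1/\ell$, and the first bound applies.

\subsection{Reduction to $D$ Dimensions}

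We split $\nu$ into dyadic bands and replace each by a lattice sum. Let $U=cD^{1/m}$ with $c$ small, and put
\[
B_0=13+\frac{m+4}{t_0},\qquad J=\lceil B_0\log_2U\rceil,\qquad W_j=2^jU,\qquad U_j=\frac U{1+j^2}.
\]
We may assume that $U$ exceeds a large constant. In particular, $U_j\ge\sqrt U$ for $|j|\le J$. With $\psi(\omega)=\chi(\omega)-\chi(2\omega)\ge0$, write
\[
\nu=\nu_-+\sum_{|j|\le J}\nu_j+\nu_+,
\]
where $\nu_-=\chi(\omega/W_{-J-1})\nu$, $\nu_j=\psi(\omega/W_j)\nu$ and $\nu_+=\{1-\chi(\omega/W_J)\}\nu$.

Let $\tilde\nu_j$ give each point of $(W_j/U_j)\mathbb Z^m$ a mass equal to $(W_j/U_j)^m$ times the density of $\nu_j$ there. It has $O(U_j^m)$ atoms and total mass $O(\tau W_j^{-2t})$. With $s_-=\int\omega_1^2d\nu_-$, define
\[
\Phi(x,h)=\Big(\sqrt{s_-}\,x,\ \big(\tilde\nu_j(\{\omega\})^{1/2}a(h\omega)e^{i\omega^Tx}\big)_{j,\omega}\Big),
\]
where $\omega$ runs over the atoms of $\tilde\nu_j$. This uses $O(U^m)$ real coordinates, which is at most $D-1$ for small $c$. We have
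\[
|\Phi-\Phi'|^2=s_-|y|^2+\sum_{|j|\le J}\int g\,d\tilde\nu_j .
\]

Suppose that $F(W_j\,\cdot)$ has uniformly bounded derivatives of each order on the support of $\psi$. For any fixed $A_0>m$, Poisson summation gives
\begin{equation}\label{eq:poi}
\Big|\int F(\omega)e^{i\omega^Ty}d(\tilde\nu_j-\nu_j)\Big|\lesssim\tau W_j^{-2t}H_j(y),\qquad
H_j(y)=\sum_{l\in\mathbb Z^m\setminus\{0\}}(1+|W_jy-2\pi U_jl|)^{-A_0}.
\end{equation}
This applies to $F=\omega_1^2/W_j^2$. Because $a$ has bounded support, it also applies to $F=a(h\omega)a(h'\omega)$, uniformly in $h,h'$. We have $H_j\lesssim1$ everywhere, and $H_j(y)\lesssim U^{-A_0/2}$ if $W_j|y|\le U_j$. We take $A_0=4B_0+2m+60$.

\medskip\noindent\emph{Step 1: a bound for all pairs.}
Let $c_0>0$ be a small constant. Let $j_*$ be the largest $j\in[-J,J]$ with $W_j\le c_0/\ell$, or $-J-1$ if there is none, and put $W_*=W_{j_*}$. By the symmetry of the lattice, $\int(\omega^Ty)^2d\tilde\nu_j=s_j|y|^2$, where $s_j=\int\omega_1^2d\tilde\nu_j\lesssim\tau W_j^{2\tau}$. By \eqref{eq:poi} at $y=0$ and \eqref{eq:nu},
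\[
s_-+\sum_{-J\le j\le j_*}s_j=\int\omega_1^2\chi(\omega/W_*)\,d\nu+O(\tau JU^{-A_0/2}W_*^{2\tau})=W_*^{2\tau}e^{O(\tau)} .
\]
On a band with $j\le j_*$ we have $g\ge(\omega^Ty)^2(1-C\ell^2W_j^2)$, and we choose $c_0$ so that $Cc_0^2\le1/2$. Since $\sum_{j\le j_*}\ell^2W_j^2s_j\lesssim\tau W_*^{2\tau}$, these corrections reduce the sum above by a fraction of at most $\min\{1/2,C\tau\}$. For an upper bound, use the first part of \eqref{eq:g} when $j\le j_*$ and the second when $j>j_*$, and sum the geometric series. We obtain
\[
e^{-C\tau}W_*^{2\tau}|y|^2\le|\Phi-\Phi'|^2\le e^{C\tau}W_*^{2\tau}|y|^2+C\tau\ell^{-2\tau}\zeta^2 .
\]
As $|h^t-h'^t|\ge t\ell^{-\tau}|h-h'|$, we have $\ell^{-2\tau}\zeta^2\lesssim\ell^{-2\tau}|y|^2+(h^t\pm h'^t)^2$. Comparing each square root in $M(|\Phi-\Phi'|,h^t,h'^t)$ with the one in $M(\ell^{-\tau}|y|,h^t,h'^t)$, and using \eqref{eq:eps} and \eqref{eq:M}, we get
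\begin{equation}\label{eq:rough}
|\ve|\lesssim\tau(1+|\log(\ell W_*)|)\lesssim\tau(1+|\log\ell|).
\end{equation}
The last step uses $W_{-J-1}\le1\le W_J$.

Call a pair \emph{regular} if $U^{-12}\le\ell\le U^{12}$. By \eqref{eq:rough} and Lemma \ref{lem:pair}(a), the other pairs contribute $O(\tau^2U^{-6m}\log^2U)=O(\tau^2U^{-m-4})$ to $S$. For regular pairs, $\ell W_*\asymp1$ and hence $|\ve|\lesssim\tau$.

\medskip\noindent\emph{Step 2: a finer bound for regular pairs.}
First let $\xi\le\xi_0$, a small constant, so that $\ell=|y|$. We compare $|\Phi-\Phi'|^2$ with $\int g\,d\nu$, dividing each error by $\tau\ell^{2t}$. By \eqref{eq:g}, the errors from $\nu_-$ and $\nu_+$ are $O((\ell W_{-J})^{4-2t})$ and $O((\ell W_J)^{-2t})$. Both are $O(U^{-m-4})$ by the choice of $B_0$. By \eqref{eq:poi}, band $j$ gives $O((\ell W_j)^{-2t}\{H_j(y)+H_j(0)\})$. The terms $H_j(0)$, and the terms $H_j(y)$ with $W_j|y|\le U_j$, contribute $O(U^{-m-4})$ in total by the choice of $A_0$. What remains is
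\[
H(y)=\sum_{|j|\le J}(W_j|y|)^{-2t}H_j(y)\,\mathbf 1\{W_j|y|>U_j\}\lesssim JU^{-t_0}.
\]
For $U$ large and $\xi_0$ small, Lemma \ref{lem:far} now gives
\[
|\Phi-\Phi'|^2+h^{2t}+h'^{2t}=N^te^{\Delta},\qquad|\Delta|\lesssim\tau\{\xi^b+U^{-m-4}+H(y)\},\qquad|\Delta|\le1 .
\]

Let $v=(hh'/N)^2=(2\cosh\rho)^{-2}\le\xi^4$ and $\varphi(v)=\log\{(1+\sqrt{1-4v})/2\}$. By \eqref{eq:half} and \eqref{eq:eps},
\[
\ve=\Delta+\varphi(v^te^{-2\Delta})-t\varphi(v).
\]
For small $\xi_0$ both arguments lie in $[0,1/8]$, where $\varphi$ is Lipschitz, and $\varphi(0)=0$. So \eqref{eq:v} yields
\begin{equation}\label{eq:fine}
|\ve|\lesssim\tau\{\xi^b+U^{-m-4}+H(y)\}+\gamma(\rho/2).
\end{equation}
By Step 1, this bound also holds for regular pairs with $\xi>\xi_0$.

\medskip\noindent\emph{Step 3: the mean square of $H$.}
Put $L_j=U_j/W_j=2^{-j}/(1+j^2)$. Adding the term $l=0$ to $H_j$ gives a bounded function with period $2\pi L_j$ in each coordinate, whose mean square over a period cell is $O(U_j^{-m})$. On $|y|>L_j$, Lemma \ref{lem:pair}(a) bounds the product of $(W_j|y|)^{-4t}$ and the density of $y$ by a constant times
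\[
U_j^{-4t}(1+|y|/L_j)^{-4t}(1+L_j+|y|)^{-2m}.
\]
This weight varies by a bounded factor on each cell, and its integral over $\RR^m$ is $O(U_j^{-4t}\min\{L_j^{t_0/2},L_j^{-m}\})$. By Minkowski's inequality,
\[
(\EE H^2)^{1/2}\lesssim U^{-(m+4t)/2}\sum_{j\in\mathbb Z}(1+j^2)^{(m+4)/2}\min\{L_j^{t_0/4},L_j^{-m/2}\}\lesssim U^{-(m+4t)/2}.
\]
Squaring \eqref{eq:fine}, applying Lemma \ref{lem:pair}(b) and (c), and adding the pairs that are not regular, we conclude that
\[
S\lesssim\tau^2U^{-m-4t}+\tau^2Re^{-mR}+\cI\asymp\Psi .
\]

\subsection{Finite Sets of Positions}

Let $\mu$ be as in Assumption III, and suppose the empirical distributions converge weakly to $\mu$. The maps constructed above are continuous, so the choice $z_i'=f(z_i)$ gives $\limsup_n\cE_n\lesssim\Psi$.

For the converse, there are measurable maps $i_n:B_R\to\{1,\dots,n\}$ that send $\mu$ to the uniform distribution and satisfy $\epsilon_n^2:=\int\rho(p,z_{i_n(p)})^2d\mu\to0$. To construct them, partition $B_R$ into finitely many small sets with $\mu$-null boundaries, and match all but $o(1)$ of the mass within each set. This is possible because $\mu$ has no atoms. Given any $z_1',\dots,z_n'$, take $f(p)=z'_{i_n(p)}$. The triangle inequality gives $\sqrt{\cE_\mu}\le\sqrt{\cE_n}+2\epsilon_n/\sqrt K$. Hence $\liminf_n\cE_n\ge\cE_\mu$, and Theorem \ref{thm:main} is proved. \qed

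\section{Proof of Theorem \ref{thm:mle}}

Constants may now depend on the quantities listed in the theorem. The first step is the standard bracketing argument for likelihood ratios \citep{ws}, which we give in full.

After an isometry, any admissible configuration has $z_1'=(0,\dots,0,1)^T$. The first $D$ coordinates of each $z_i'$ then lie in a Euclidean ball of radius $\sinh(\sqrt{C_1}C_3)$, and $z_i'$ is a $1$-Lipschitz function of them in the metric $\rho$. So the admissible probability matrices have an $n^{-2}$-net, in the entrywise maximum norm, with at most $\exp(CnD\log n)$ elements. For $P'$ in the net, let
\[
\mathcal R(P')=\prod_{i<j}\frac{(P'_{ij}+n^{-2})^{A_{ij}}(1-P'_{ij}+n^{-2})^{1-A_{ij}}}{P_{ij}^{A_{ij}}(1-P_{ij})^{1-A_{ij}}}.
\]
The square root of each factor has mean at most $1-(P'_{ij}-P_{ij})^2/8+2/n$. By Markov's inequality,
\[
\PP\{\mathcal R(P')\ge1\}\le\exp\{n-\|P'-P\|_F^2/16\}.
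\]
The truth is admissible because $D\ge d$, so the net point nearest to $\hat P$ has $\mathcal R\ge1$. A union bound gives $\|\hat P-P\|_F^2\lesssim nD\log n$ with probability at least $1-1/n$. Assumption IV transfers this bound to $\hat\Theta$. Theorem \ref{thm:finite} holds for all $K'$ simultaneously, so it transfers the bound to $\hat K$.

Now let $D=d$ and $\delta_n^2=\log n/n$. Since $-Z\Lambda Z^T=\cosh(\sqrt K\Theta)$ entrywise, we have $\|\hat Z\Lambda\hat Z^T-Z\Lambda Z^T\|_F\lesssim n\delta_n$. Choose one node from each of the balls around $p_{-1},p_1,\dots,p_d$ in the proof of Theorem \ref{thm:finite}, and let $Z_0,\hat Z_0$ be the corresponding square submatrices. The rows of $Z$ are bounded, and so is $Z_0^{-1}$. By averaging over the choice, we can arrange that
\[
\|\hat Z_0\Lambda\hat Z_0^T-Z_0\Lambda Z_0^T\|_F\lesssim\delta_n,\qquad
\|\hat Z\Lambda\hat Z_0^T-Z\Lambda Z_0^T\|_F\lesssim\sqrt n\,\delta_n .
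\]
Put $G=Z_0^{-1}\hat Z_0$, so that $G\Lambda G^T\Lambda=I+O(\delta_n)$. For large $n$, its power series square root $B=I+O(\delta_n)$ satisfies $B\Lambda=\Lambda B^T$, and hence $B\Lambda B^T=G\Lambda G^T$. Then $Q=G^{-1}B$ satisfies $Q\Lambda Q^T=\Lambda$ and $\hat Z_0Q=Z_0B$. It follows that $\hat Z\Lambda\hat Z_0^T=\hat ZQ\Lambda B^TZ_0^T$. The second bound above now gives $\|\hat ZQ-Z\|_F\lesssim\sqrt n\,\delta_n$. \qed

\small
\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{assouad}
Assouad, P. (1983). Plongements lipschitziens dans $\RR^n$. \emph{Bull. Soc. Math. France} 111, 429--448.

\bibitem[Benjamini and Makarychev(2007)]{bm}
Benjamini, I. and Makarychev, Y. (2007). Dimension reduction for the hyperbolic space. arXiv:0710.1343.

\bibitem[Bonk and Schramm(2000)]{bs}
Bonk, M. and Schramm, O. (2000). Embeddings of Gromov hyperbolic spaces. \emph{Geom. Funct. Anal.} 10, 266--306.

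\bibitem[Chami et~al.(2019)]{chami}
Chami, I., Ying, R., R\'e, C. and Leskovec, J. (2019). Hyperbolic graph convolutional neural networks. \emph{Adv. Neural Inf. Process. Syst.} 32.

\bibitem[Gottlieb and Krauthgamer(2009)]{gk}
Gottlieb, L.-A. and Krauthgamer, R. (2009). A nonlinear approach to dimension reduction. arXiv:0907.5477.

\bibitem[Hoff et~al.(2002)]{hoff}
Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.} 97, 1090--1098.

\bibitem[Kahane(1981)]{kah}
Kahane, J.-P. (1981). H\'elices et quasi-h\'elices. In \emph{Mathematical Analysis and Applications, Part B}. Academic Press.

\bibitem[Kloeckner(2014)]{klo}
Kloeckner, B. (2014). Curvatures and anisometry of maps. arXiv:1403.4197.

\bibitem[Krioukov et~al.(2010)]{kri}
Krioukov, D., Papadopoulos, F., Kitsak, M., Vahdat, A. and Bogu\~n\'a, M. (2010). Hyperbolic geometry of complex networks. \emph{Phys. Rev. E} 82, 036106.

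\bibitem[Li et~al.(2023)]{lxz}
Li, J., Xu, G. and Zhu, J. (2023). Hyperbolic network latent space model with learnable curvature. arXiv:2312.05319.

\bibitem[Lubold et~al.(2023)]{lub}
Lubold, S., Chandrasekhar, A. G. and McCormick, T. H. (2023). Identifying the latent space geometry of network models through analysis of curvature. \emph{J. R. Stat. Soc. B} 85, 240--292.

\bibitem[Monod and Py(2014)]{mp14}
Monod, N. and Py, P. (2014). An exotic deformation of the hyperbolic space. \emph{Amer. J. Math.} 136. arXiv:1201.0606.

\bibitem[Monod and Py(2019)]{mp19}
Monod, N. and Py, P. (2019). Self-representations of the M\"obius group. \emph{Ann. H. Lebesgue} 2. arXiv:1805.12479.

\bibitem[Naor and Ren(2026)]{nr}
Naor, A. and Ren, K. (2026). A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079.

\bibitem[Nickel and Kiela(2017)]{nk}
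Nickel, M. and Kiela, D. (2017). Poincar\'e embeddings for learning hierarchical representations. \emph{Adv. Neural Inf. Process. Syst.} 30.

\bibitem[Papamichalis and Ruane(2026)]{pr}
Papamichalis, M. and Ruane, R. (2026). Identifiability of latent space network models on anisotropic Thurston geometries. arXiv:2609.09236.

\bibitem[Schoenberg(1938)]{sch}
Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44, 522--536.

\bibitem[Shalizi and Asta(2017)]{sa}
Shalizi, C. R. and Asta, D. (2017). Consistency of maximum likelihood for continuous-space network models I. arXiv:1711.02123.

\bibitem[Shchur(2014)]{shchur}
Shchur, V. (2014). On the quantitative quasi-isometry problem: transport of Poincar\'e inequalities and different types of quasi-isometric distortion growth. arXiv:1401.7315.

\bibitem[Talagrand(1992)]{tal}
Talagrand, M. (1992). Approximating a helix in finitely many dimensions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 28, 355--363.

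\bibitem[Wilkins-Reeves and McCormick(2022)]{wm}
Wilkins-Reeves, S. and McCormick, T. (2022). Asymptotically normal estimation of local latent network curvature. arXiv:2211.11673.

\bibitem[Wong and Shen(1995)]{ws}
Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

\end{thebibliography}

\end{document}
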